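# Rate-Optimal Polynomial Memory for Signals with Jumps via an Arc-Length Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ODEs for irregular time series produce trajectories that jump at the observations. PolyODE stores such a trajectory in $N$ Legendre coefficients, with a guarantee on the mean square reconstruction error that decays as $N^{-1/2}$. We determine how far this can be improved in the worst case, for piecewise Lipschitz signals with any number of jumps and known bounds on the slope and on the total jump size per window. We run two copies of the same Legendre system in a clock that measures the arc length of the graph of the signal, and we give an explicit decoder with error $O(N^{-2})$. This order is optimal among memories that depend continuously on the signal. Stable linear time-invariant memories cannot reach it with any decoder. With $n$ states, spectral radius $R$ and window length $\Delta$, their error is at least of order $1/(n+R\Delta)$, which is $1/N$ for PolyODE. However large $R$ is, it remains at least of order $(\log n)^{0.3}/n^2$.

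## 1 Introduction

A recurrent model summarizes the history of a time series in a vector of fixed size. One measure of the quality of this summary is how accurately the history can be recovered from it. The Legendre Memory Unit and the HiPPO framework address this problem with a linear differential equation that tracks polynomial coefficients of the recent past (Voelker et al., 2019; Gu et al., 2020).

De Brouwer and Krishnan (2023) brought this idea to irregularly sampled data. Their model, PolyODE, forecasts the signal between observations, resets the forecast at each observation, and feeds the resulting trajectory to a Legendre memory. The stored signal is therefore discontinuous even when the underlying process is smooth. In their reconstruction bound, the Lipschitz part contributes a term of order $N^{-2}$, while the resets contribute terms of order $N^{-1/2}$.

We ask how much of the cost of the resets is unavoidable. In PolyODE, a reset takes no time and leaves the coefficients unchanged. We instead let the Legendre system run during the reset, for a duration proportional to the size of the jump, while a second copy records that real time has stopped. Jumps then cost no more, in order of magnitude, than the Lipschitz part. No choice of stable time-invariant linear dynamics has this effect.

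**Contributions.** Our results concern the worst case over signals with slope at most $L$ between jumps and total jump size at most $S$ in each window of length $\Delta$.

(1) Given $V=L\Delta+S$, we construct a memory with $2N$ states and mean square error $O(V^2/N^2)$, for any number of observations. It uses the matrices of PolyODE, and the bound holds for the state that the differential equation actually computes. The order is optimal among continuous memories.

(2) We show that every linear time-invariant memory with $n$ states and spectral radius $R$ has error $\Omega(S^2/(n+R\Delta))$ with any decoder. This is sharp when $L\Delta\le S$ and $n\le R\Delta\le n^2/\log^9 n$. To guarantee error $\varepsilon$, the PolyODE memory thus needs order $1/\varepsilon$ states, where order $1/\sqrt\varepsilon$ suffices.

(3) We show that every stable linear time-invariant memory has error $\Omega(S^2(\log n)^{0.3}/n^2)$, whatever its spectral radius and decoder. A single input-dependent step size therefore gives a strictly better rate than this entire class.

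## 2 Related work

*Limits of linear memories:* With linear encoding and linear decoding, $1/n$ is the best possible mean square rate for a step at an unknown location (Ohlberger and Rave, 2016). François et al. (2025) give lower bounds for linear recurrent filters that approximate a delay. Such arguments do not cover nonlinear decoders. Indeed, $n$ unrestricted linear measurements and a nonlinear decoder achieve $n^{-2}$ on functions of bounded variation (Kashin, 1977).

The closest lower bound is due to Siegel (2025). He shows that $n$ Fourier coefficients on the circle lose a factor of about $(\log n)^{0.303}$ in squared error on the corresponding Besov class. We reuse his combinatorial argument, which builds on one of Bourgain. Our addition is a construction that handles arbitrary stable complex spectra with multiplicities. The polynomial bound in terms of $R$ uses a separate argument.

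*Input-dependent clocks:* Input-dependent step sizes are central to Mamba (Gu and Dao, 2023), and Cirone et al. (2024) study their expressivity. Huang et al. (2025) show that Mamba basis functions can approximate a given piecewise constant target faster than S4D basis functions. In our problem, one fixed model must recover an unknown input. The closest architecture is Salience HiPPO (Goffinet et al., 2026), which multiplies the HiPPO dynamics by a learned scalar and interprets it as a time warp. We specify a warp, store it in the memory, and prove an optimal reconstruction rate.

*Adaptive approximation:* Cutting a function into $N$ pieces of equal variation gives uniform error $O(V/N)$. This goes back to Kahane (see DeVore, 1998), and Ortiz and Pedregal (2026) use it to encode histories. A buffer of level crossings does the same online, but depends discontinuously on the signal. The rate is thus classical, and our contribution is to attain it with a continuous Legendre recurrence. Traversing jumps in an auxiliary time is the graph completion of Bressan and Rampazzo (1988), and using time as an input channel is standard for neural controlled differential equations (Kidger et al., 2020). The analysis of our decoder is related to bounds on Wasserstein distances from moments (Kong and Valiant, 2017; Rigollet and Weed, 2019).

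## 3 Background

**Legendre memory:** Let $\ell_j(s)=\sqrt{2j+1}\,P_j(1-2s)$, $0\le j<N$, be the orthonormal Legendre polynomials on $[0,1]$, with inner product $\langle\cdot,\cdot\rangle$. The variable $s$ is a lag, so $s=0$ is the present. The translated Legendre system with unit window and input $u$ is

$$
\dot{\mathbf c}=A_N\mathbf c+B_Nu, \tag{1}
$$

$$
(B_N)_j=\sqrt{2j+1},\qquad (A_N)_{jk}=-\sqrt{(2j+1)(2k+1)}\begin{cases}1&k\le j,\\(-1)^{j-k}&k>j.\end{cases}
$$

Its state only approximates the projection coefficients of the last unit of input, because the value that leaves the window is replaced by its polynomial estimate.

**The PolyODE bound:** For each channel, PolyODE integrates $\dot{\mathbf c}=(A_N\mathbf c+B_Nx)/\Delta$, where $x$ is the forecast trajectory. Suppose that $x$ has $K$ jumps of total size $S$ in the window and is $L$-Lipschitz between them. De Brouwer and Krishnan (2023, Result 4.1) bound the mean square error of the exact projection by

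$$
C_0\frac{\Delta^2L^2(K+1)^2}{N(2N-1)}+\big(C_1\Delta L(K+1)S+C_2S^2\big)\,\zeta(3/2,N),
$$

where the Hurwitz zeta function satisfies $\zeta(3/2,N)\sim2N^{-1/2}$. As in that result, we measure the error against the forecast trajectory and treat each channel separately.

## 4 Methodology

**Problem Setup.** A *signal* is a right-continuous function $x:\mathbb R\to\mathbb R$ that vanishes before some time, has finitely many jumps in each bounded interval, and is Lipschitz between consecutive jumps. The class $\mathcal X(L,S)$ consists of the signals that are $L$-Lipschitz between jumps and whose absolute jumps sum to at most $S$ in every window $(t-\Delta,t]$. Their variation in each window is at most $V=L\Delta+S$, which we assume positive. The letters $c$ and $C$ denote positive absolute constants.

**Definition (Memory).** A memory of dimension $n$ maps the signal up to time $t$ to a state $\mathbf c(t)\in\mathbb R^n$. It is *continuous* if this map is continuous on every finite-dimensional space of signals. It is *linear time-invariant* (LTI) if $\dot{\mathbf c}=A\mathbf c+Bx$ for fixed real $A$ and $B$, starting from zero. An LTI memory is *stable* if no eigenvalue of $A$ has positive real part.

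**Objective (Worst-case reconstruction).** A decoder is any map from $(\mathbf c(t),x(t))$ to a function $\hat x$ on the window. We wish to minimize

$$
\mathcal E=\inf_{\text{decoders}}\ \sup_{x\in\mathcal X(L,S)}\ \frac1\Delta\int_{t-\Delta}^t|x(t')-\hat x(t')|^2\,dt'.
$$

The decoder receives $x(t)$ because PolyODE also keeps this value in its hidden state. The class is translation invariant, so we may fix $t$ arbitrarily.

### 4.1 The clocked Legendre memory

We measure progress along the graph of $x$ with the clock

$$
d\sigma=\frac14\Big(\frac{dt}{\Delta}+\frac{|dx|}{V}\Big). \tag{2}
$$

A window with variation at most $V$ lasts at most $1/2$ in this clock. The memory consists of two vectors $\mathbf a,\mathbf b\in\mathbb R^N$, which store increments of time and of the signal. They start at $\mathbf a=\mathbf e_0=(1,0,\dots,0)^\top$ and $\mathbf b=0$, an equilibrium for the zero signal.

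**Integration Step.** Between jumps, with $\gamma=\frac14(1/\Delta+|\dot x|/V)$,

$$
\dot{\mathbf a}=\gamma A_N\mathbf a+\frac{1}{4\Delta}B_N,\qquad
\dot{\mathbf b}=\gamma A_N\mathbf b+\frac{\dot x}{4V}B_N .
$$

**Update Step.** At a jump of size $J$, with $\delta=|J|/(4V)$,

$$
\mathbf a\leftarrow e^{\delta A_N}\mathbf a,\qquad
\mathbf b\leftarrow e^{\delta A_N}\mathbf b+\operatorname{sign}(J)\int_0^\delta e^{sA_N}B_N\,ds .
$$

**Remarks:** In PolyODE, $\dot x$ is an output of the neural vector field and $J$ is the forecast error, so both are available. The two steps depend continuously on $\dot x\in L^1$ and on $J$, so the memory is continuous. On $\mathcal X(L,S)$ we have $\gamma\le1/(2\Delta)$. Between observations, the state matrix is therefore smaller in norm and spectral radius than that of PolyODE.

### 4.2 Reverse reconstruction

Fix an even Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$. The normalized square of the Fourier transform of an even smooth bump on $[-\frac12,\frac12]$ is an example. Let $Y$ have density $\kappa$. For $0\le\tau\le\frac12$, define

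$$
\psi_\tau(s)=\mathbb P\Big(\tau+\frac{2Y}{N}\ge s\Big),\qquad
\tilde T(\tau)=\sum_ja_j\langle\ell_j,\psi_\tau\rangle,\qquad
\tilde X(\tau)=\sum_jb_j\langle\ell_j,\psi_\tau\rangle .
$$

These linear readouts estimate the normalized changes in time and in the signal over the last $\tau$ units of the clock. For a continuous function $F$, let $F^{\leftarrow}(r)$ be the first $\tau\in[0,\frac12]$ with $F(\tau)\ge r$, or $\frac12$ if there is none. The decoder is

$$
\hat x(t-4\Delta r)=x(t)-4V\,\tilde X\big(\tilde T^{\leftarrow}(r)\big),\qquad 0<r<\tfrac14 . \tag{3}
$$

**Result 4.1.** *For each $1\le p<\infty$ there is a constant $C_p$, depending only on $p$ and $\kappa$, with the following property. For every $N\ge1$, every signal $x$, and every $t$ such that the variation of $x$ on $(t-\Delta,t]$ is at most $V$,*

$$
\Big(\frac1\Delta\int_{t-\Delta}^t|x-\hat x|^p\Big)^{1/p}\le C_p\frac VN .
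$$

*In particular, the clocked memory has $\mathcal E\le C(L\Delta+S)^2/N^2$.*

The bound does not depend on the number of observations or on the size of the signal before the current window. It also tolerates rounding of the state at readout: for $p=2$, a Euclidean error of $N^{-2}$ in $(\mathbf a,\mathbf b)$ changes only the constant.

Approximating the graph to within $1/N$ would not suffice, since misplacing a unit jump by $1/N$ already costs $1/N$ in mean square. The proof uses the positivity of $\kappa$, which makes the smoothing a transport of mass over distances of order $1/N$ in the clock. Details are in Appendices A and B.

**Result 4.2.** *Every continuous memory of dimension $n$ has $\mathcal E\ge V^2/(128n^2)$.*

Hence Result 4.1 has the optimal order in $N$, $L$ and $S$ simultaneously. This lower bound is a standard Borsuk–Ulam argument in the manner of DeVore et al. (1989), included in Appendix C for completeness.

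## 5 Limits of time-invariant memories

Could a different state matrix, or a learned nonlinear decoder, replace the clock? The first obstruction is the speed of the dynamics.

**Result 5.1.** *Every LTI memory of dimension $n$ whose matrix has spectral radius at most $R$ satisfies*

$$
\mathcal E\ge c\,\frac{S^2}{n+R\Delta}.
$$

*The bound is witnessed by two step functions with the same state, each supported inside the window and having at most $n+2$ jumps.*

To apply this to PolyODE, recall that the eigenvalues of $A_N$ are the poles of the $[N-1/N]$ Padé approximant of $e^{-z}$ (Voelker et al., 2019; Gu et al., 2023). These have modulus less than $2N+1$ (Saff and Varga, 1977). Thus **every decoder of the PolyODE coefficients has worst-case error at least $cS^2/N$.** The same holds for the exact projection coefficients. To see this, take $A$ nilpotent, so that the state of a signal supported in the window consists of its first $N$ moments.

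Result 5.1 leaves open whether very fast dynamics can reach the optimal rate. For stable dynamics they cannot.

**Result 5.2.** *Every stable LTI memory of dimension $n\ge2$ satisfies*

$$
\mathcal E\ge c\,S^2\,\frac{(\log n)^{0.3}}{n^2}.
$$

Finally, standard compressed sensing estimates show that the dependence on $R$ in Result 5.1 is correct.

**Result 5.3.** *For all sufficiently large $n$ and all $R\ge n/\Delta$, some stable LTI memory of dimension at most $n$ and spectral radius at most $R$ has*

$$
\mathcal E\le CV^2\Big(\frac1{R\Delta}+\frac{\log^9n}{n^2}\Big).
$$

If $L\Delta\le S$ and $n\le R\Delta\le n^2/\log^9n$, the best LTI error therefore has exact order $S^2/(R\Delta)$. To come within logarithmic factors of the clocked memory, an LTI memory needs $R\Delta$ of order $n^2$ up to logarithmic factors. The proofs are in Appendices D, E and F.

## 6 Conclusion

For signals with a known variation budget, the best mean square rate of a continuous memory is $N^{-2}$. The Legendre matrices of PolyODE attain it when they run in arc length. In real time, the same matrices cannot do better than $N^{-1}$, and no stable LTI memory attains $N^{-2}$.

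The construction requires $V$ as a hyperparameter. We have not optimized its constants or tested it on data. Our lower bounds let the number of jumps grow with the dimension, so they do not address a fixed number of observations as $N\to\infty$. The exact logarithmic loss of stable LTI memories, between the powers $0.3$ and $9$, remains open.

## References

- A. Bressan and F. Rampazzo. On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B*, 1988.
- N. M. Cirone, A. Orvieto, B. Walker, C. Salvi and T. Lyons. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.
- E. De Brouwer and R. G. Krishnan. Anamnesic neural differential equations with orthogonal polynomial projections. *ICLR*, 2023.
- R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
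- A. François, A. Orvieto and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
- J. Goffinet, C. Hanks and D. E. Carlson. HiPPO Zoo: Explicit memory mechanisms for interpretable state space models. arXiv:2602.21340, 2026.
- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- A. Gu, T. Dao, S. Ermon, A. Rudra and C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.
- A. Gu, I. Johnson, A. Timalsina, A. Rudra and C. Ré. How to train your HiPPO. *ICLR*, 2023.
- O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.*, 2008.
- N. Huang, M. Sarabia, A. Moudgil, P. Rodríguez, L. Zappella and F. Danieli. Understanding input selectivity in Mamba. *ICML*, 2025.
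- B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- P. Kidger, J. Morrill, J. Foster and T. Lyons. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- P. Lesaint and P.-A. Raviart. On a finite element method for solving the neutron transport equation. In *Mathematical Aspects of Finite Elements in Partial Differential Equations*, 1974.
- M. Ohlberger and S. Rave. Reduced basis methods: Success, limitations and future challenges. *Proc. ALGORITMY*, 2016.
- M. Ortiz and P. Pedregal. Optimal history encoding for elastic-plastic hereditary laws. arXiv:2607.09974, 2026.
- P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference*, 2019.
- E. B. Saff and R. S. Varga. On the zeros and poles of Padé approximants to $e^z$, II. In *Padé and Rational Approximation*, 1977.
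- J. W. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991, 2025.
- A. Voelker, I. Kajić and C. Eliasmith. Legendre Memory Units. *NeurIPS*, 2019.

# Appendix

## A Smooth readouts of the Legendre system

Let $\mathbf c(\sigma)$ solve Equation 1 with $|u|\le1$, and suppose that $\mathbf c\in\{0,\mathbf e_0\}$ for all sufficiently negative $\sigma$. Put $v(\sigma,s)=\sum_jc_j(\sigma)\ell_j(s)$.

We have $\ell_j(0)=\sqrt{2j+1}$ and $\ell_j(1)=(-1)^j\sqrt{2j+1}$. Moreover, $\langle\ell_k,\ell_j'\rangle$ equals $-2\sqrt{(2j+1)(2k+1)}$ if $j-k$ is positive and odd, and vanishes otherwise. Equation 1 therefore says that, for every polynomial $q$ of degree less than $N$,

$$
\langle\partial_\sigma v,q\rangle=\langle v,q'\rangle+u\,q(0)-v(\sigma,1)\,q(1). \tag{4}
$$

This is the upwind Galerkin method for transport (Lesaint and Raviart, 1974).

**Lemma A.1.** *For all $\sigma$, $\|v(\sigma,\cdot)\|_2\le3N$ and $|v(\sigma,1)|\le3N^2$.*

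*Proof.* Let $k_0=\sum_j\ell_j(0)\ell_j$, so that $\langle k_0,q\rangle=q(0)$ and $\|k_0\|_2=N$. Integrating Equation 4 by parts gives $\partial_\sigma v+\partial_sv=rk_0$, where $r=u-v(\sigma,0)$. Set $\beta=2N^2$ and $E=\int_0^1(\beta-s)v^2\,ds$. Then

$$
\begin{aligned}
E'&=\beta(u^2-r^2)-(\beta-1)v(\sigma,1)^2-\|v\|_2^2-2r\langle sv,k_0\rangle\\
&\le\beta-\beta r^2-\|v\|_2^2+2N|r|\,\|v\|_2\\
&\le\beta-\tfrac12\|v\|_2^2\ \le\ \beta-\frac{E}{2\beta}.
\end{aligned}
$$

Initially $E\le\beta$, so $E\le2\beta^2$ at all times. Since $E\ge\frac\beta2\|v\|_2^2$, we get $\|v\|_2^2\le8N^2$. Finally, $|v(\sigma,1)|\le N\|v\|_2$ by Cauchy–Schwarz. ∎

**Lemma A.2.** *There are numbers $\varepsilon_N$, depending only on $N$ and $\kappa$ and decaying faster than every power of $N$, such that for all $\sigma_0$ and $0\le\tau\le\frac12$,*

$$
\Big|\langle v(\sigma_0,\cdot),\psi_\tau\rangle-\int_0^1u(\sigma_0-y)\,\psi_\tau(y)\,dy\Big|\le\varepsilon_N .
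$$

*Proof.* Write $\psi=\psi_\tau$. Fourier inversion bounds $\kappa$ and all its derivatives by $1$, so $|\psi^{(j)}|\le(N/2)^j$. For $s\ge1$ we have $0\le\psi(s)\le\theta$, where $\theta=\mathbb P(Y\ge N/4)$.

Let $q_y$ be the Taylor polynomial of degree $N-1$ of $s\mapsto\psi(s+y)$ at $s=\frac12$. Put $\eta=2N(e/4)^N$. Using $N!\ge(N/e)^N$, we have for $0\le s\le1$

$$
|q_y(s)-\psi(s+y)|\le\eta,\qquad
|\partial_yq_y-\partial_sq_y|=\frac{|\psi^{(N)}(y+\frac12)|\,|s-\frac12|^{N-1}}{(N-1)!}\le\eta .
$$

By Equation 4, with $u$ and $v$ evaluated at $\sigma_0-y$,

$$
\frac d{dy}\langle v,q_y\rangle=\langle v,\partial_yq_y-\partial_sq_y\rangle-u\,q_y(0)+v(\sigma_0-y,1)\,q_y(1).
$$

Integrate over $0\le y\le1$. Both $|q_y(1)|$ and $\|q_1\|_2$ are at most $\eta+\theta$. Replacing $q_0$ by $\psi$ and $q_y(0)$ by $\psi(y)$, and applying Lemma A.1, gives the claim with $\varepsilon_N=13N^2(\eta+\theta)$. This decays faster than every power because $\kappa$ is a Schwartz function. ∎

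## B Reconstruction error of the clocked memory

We prove Result 4.1.

**Completing the graph.** The clock $\sigma$ of Equation 2 is strictly increasing and right-continuous. Parametrize the graph of $x$ as $(\mathsf t(\sigma),\mathsf x(\sigma))$, keeping $\mathsf t$ constant and moving $\mathsf x$ linearly on the clock interval of each jump. Set $u_a=\mathsf t'/(4\Delta)$ and $u_b=\mathsf x'/(4V)$. Then $u_a\ge0$ and $u_a+|u_b|=1$ almost everywhere. The integration and update steps say exactly that $\mathbf a$ and $\mathbf b$ solve Equation 1 in the variable $\sigma$, with inputs $u_a$ and $u_b$.

Let $\sigma_0=\sigma(t)$. For $0\le\tau\le1$ define

$$
T(\tau)=\int_0^\tau u_a(\sigma_0-s)\,ds,\qquad X(\tau)=\int_0^\tau u_b(\sigma_0-s)\,ds,
$$

and extend both continuously by constants outside $[0,1]$. The function $X$ is $1$-Lipschitz. The function $T$ is the distribution function of a positive measure $\nu$. Its mass $m$ lies in $[\frac14,1]$, because the window lasts at most $\frac12$ in the clock. For $0<r<\frac14$, the quantile function $\rho$ of $\nu$ satisfies

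$$
\rho(r)=\sigma(t)-\sigma(t-4\Delta r)\in[0,\tfrac12],\qquad x(t-4\Delta r)=x(t)-4VX(\rho(r)). \tag{5}
$$

**Smoothing.** Put $Z=2Y/N$, $\bar T(\tau)=\mathbb E\,T(\tau+Z)$ and $\varepsilon=\varepsilon_N$. By Fubini's theorem, $\bar T(\tau)=\int_0^1u_a(\sigma_0-y)\psi_\tau(y)\,dy$, and likewise for $X$. Lemma A.2 gives, on $[0,\frac12]$,

$$
|\tilde T-\bar T|\le\varepsilon,\qquad|\tilde X-X|\le\varepsilon+\mathbb E|Z| . \tag{6}
$$

The function $\bar T$ is the distribution function of the measure obtained from $\nu$ by an independent displacement $-Z$. Let $\bar\rho$ be its quantile function. On the line, the quantile coupling minimizes the transport cost $|\cdot|^p$ for $p\ge1$. Hence

$$
\int_0^m|\bar\rho-\rho|^p\,dr\le m\,\mathbb E|Z|^p .
$$

Let $g=\bar T^{\leftarrow}$. On $(0,\frac14)$, the function $g$ is $\bar\rho$ clipped to $[0,\frac12]$. By Equation 5, clipping does not increase the distance to $\rho$. Thus

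$$
\|g-\rho\|_{L^p(0,1/4)}\le(\mathbb E|Z|^p)^{1/p}. \tag{7}
$$

**Inversion.** The function $g$ is nondecreasing on $\mathbb R$, with values in $[0,\frac12]$. Equation 6 implies $g(r-\varepsilon)\le\tilde T^{\leftarrow}(r)\le g(r+\varepsilon)$. Therefore

$$
\int_0^{1/4}|\tilde T^{\leftarrow}-g|^p\,dr\le\int_{\mathbb R}\big(g(r+\varepsilon)-g(r-\varepsilon)\big)\,dr\le\varepsilon. \tag{8}
$$

Since $X$ is $1$-Lipschitz, Equations 6, 7 and 8 give

$$
\|\tilde X\circ\tilde T^{\leftarrow}-X\circ\rho\|_{L^p(0,1/4)}\le\varepsilon+\varepsilon^{1/p}+\frac4N(\mathbb E|Y|^p)^{1/p}.
$$

By Equations 3 and 5, the error in Result 4.1 is $4^{1+1/p}V$ times the left side, which proves the result. As $\|\psi_\tau\|_{L^2(0,1)}\le1$, a Euclidean perturbation of size $\delta$ in the state only replaces $\varepsilon$ by $\varepsilon+\delta$. ∎

## C Lower bound for continuous memories

We prove Result 4.2. Divide $[t-\Delta,t)$ into $2n$ equal half-open intervals $I_j$. Let $h_j$ equal $S/(4n)+L\operatorname{dist}(\cdot,\partial I_j)$ on $I_j$ and zero elsewhere. Its mean on $I_j$ is at least $V/(8n)$. For $\xi\in[-1,1]^{2n}$, the signal $x_\xi=\sum_j\xi_jh_j$ belongs to $\mathcal X(L,S)$ and vanishes at $t$.

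Let $\Sigma$ be the $n$-skeleton of the cube, that is, the set of points with at least $n$ coordinates equal to $\pm1$. As the $n$-skeleton of a contractible complex, it is $(n-1)$-connected. Extending over one hemisphere at a time gives an odd continuous map from the $n$-sphere to $\Sigma$. By the Borsuk–Ulam theorem, there is $\xi\in\Sigma$ for which $x_\xi$ and $-x_\xi$ have the same state. On one of these two signals, any decoder has error at least the mean square of $x_\xi$, which is at least $\frac12(V/8n)^2$. ∎

## D Lower bound in terms of the spectral radius

From now on we rescale time so that $\Delta=1$, which replaces $R$ by $R\Delta$. If $f(s)=x(t-s)$, the state of an LTI memory is

$$
\mathcal Mf=\int_0^\infty e^{sA}Bf(s)\,ds .
$$

**Lemma D.1.** *Let $I$ be $(0,1)$ or $(0,\infty)$. Let $f:I\to\mathbb C$ be a nonzero $C^1$ function with $f'\in L^1$ that tends to zero at both ends of $I$. Suppose that $\mathcal Mf$ converges absolutely and equals zero. Then*

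$$
\mathcal E\ge\frac{S^2\|f\|_{L^2(0,1)}^2}{4\|f'\|_1^2},
$$

*and this is witnessed by step functions $\pm h$ supported in $I$ with at most $n+2$ jumps.*

*Proof.* The real and imaginary parts of $f$ both have zero state. One of them carries at least half of the squared norm on $(0,1)$. Truncating it to compact subintervals and sampling on fine grids gives step functions with variation at most $\|f'\|_1$. They converge to it in $L^2(0,1)$, and their states tend to zero.

The states of compactly supported step functions on $I$ form a subspace of $\mathbb R^n$, spanned by finitely many of them. We can therefore cancel the states exactly, using corrections whose variations tend to zero. After scaling, we obtain a step function $h$ with $\mathcal Mh=0$, variation at most $S$, and squared norm on $(0,1)$ at least the claimed bound.

Fix its jump locations. The vectors of jump heights with sum zero, state zero and $\ell^1$ norm at most $S$ form a polytope. The squared norm is convex, so it is maximized at a vertex. A vertex has at most $n+2$ nonzero entries. Otherwise it could be perturbed in two opposite directions while preserving the $n+1$ linear constraints and the $\ell^1$ norm. Take $h$ at such a vertex. The right-continuous versions of $\pm h(t-\cdot)$ lie in $\mathcal X(0,S)$ and have the same state and current value, so any decoder errs by at least $\|h\|_{L^2(0,1)}$ on one of them. ∎

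We now prove Result 5.1 by constructing a narrow oscillating pulse with zero state.

**Oscillations with zero state.** Let $m=n+\lceil R\rceil+1$ and $\chi(z)=z^{m-n}\det(zI-A)$. Its roots $\lambda_1,\dots,\lambda_m$ have modulus at most $m$. Integration by parts and the Cayley–Hamilton theorem give $\mathcal M\chi(-\partial)g=0$ for every $g\in C_c^\infty(0,1)$.

Let $\varphi$ be the indicator of $[\frac14,\frac34]$ convolved with $2m$ copies of a fixed smooth probability density, rescaled to have support in $[-\frac1{16m},\frac1{16m}]$. This is the usual Ehrenpreis cutoff. It satisfies $\varphi\in C_c^\infty(0,1)$, $0\le\varphi\le1$, $\varphi=1$ on $[\frac38,\frac58]$ and $\|\varphi'\|_1\le2$. Placing each derivative on a different factor gives, for an absolute constant $C_1$,

$$
\|\varphi^{(j)}\|_\infty\le(C_1m)^j\qquad(j\le2m).
$$

For $\omega\ge2m$, put

$$
P(z)=\frac{\chi(-i\omega-z)}{\chi(-i\omega)}=\prod_{l=1}^m\Big(1+\frac z{\lambda_l+i\omega}\Big).
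$$

Let $U$ be the Taylor polynomial of $1/P$ at zero, of degree $m-1$. The function

$$
f_\omega=e^{i\omega s}P(\partial)U(\partial)\varphi=\frac{\chi(-\partial)\big[e^{i\omega s}U(\partial)\varphi\big]}{\chi(-i\omega)}
$$

has zero state. On $|z|\le\omega/4$, each factor of $P$ has modulus between $\frac12$ and $\frac32$. Cauchy's estimates give $|U|\le m2^m$ and $|PU|\le m3^m\le6^m$ on this disc. Consequently

$$
P(z)U(z)=1+\sum_{j=m}^{2m-1}w_jz^j,\qquad|w_j|\le(24/\omega)^j .
$$

Let $M=C_2m$ for an integer $C_2\ge\max(2,8C_1)$, and put $\eta=4C_1/C_2\le\frac12$. For $2\pi M\le\omega\le6\pi M$, the difference $e_\omega=f_\omega-\varphi e^{i\omega s}$ satisfies

$$
\|e_\omega\|_\infty\le2\eta^m,\qquad\|e_\omega'\|_\infty\le2(6\pi M+C_1m)\eta^m .
$$

Since $m\ge2$, we have $M\eta^m=4C_1m\eta^{m-1}\le8C_1\eta$. A sufficiently large absolute $C_2$ therefore ensures $\|e_\omega\|_\infty\le1/(10M)$ and $\|e_\omega'\|_\infty\le1$.

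**Forming a pulse.** Consider the modulated Fejér kernel

$$
W(s)=e^{4\pi iM(s-1/2)}\Big(\frac{\sin\pi M(s-\frac12)}{M\sin\pi(s-\frac12)}\Big)^2=\sum_{M<j<3M}\alpha_je^{2\pi ijs}.
$$

It has $\sum_j|\alpha_j|=1$, $\|W\|_\infty=1$ and $\|W\|_1=1/M$. Bernstein's inequality gives $\|W'\|_1\le6\pi$. Also $|W|\ge4/\pi^2$ on $|s-\frac12|\le\frac1{2M}$, where $\varphi=1$.

The function $f=\sum_j\alpha_jf_{2\pi j}$ has zero state, and

$$
\|f'\|_1\le2+6\pi+1,\qquad\|f\|_2\ge\frac4{\pi^2\sqrt M}-\frac1{10M}\ge\frac{0.3}{\sqrt M}.
$$

As $M\le C(n+R)$, Lemma D.1 with $I=(0,1)$ completes the proof. ∎

## E Logarithmic lower bound for stable memories

We prove Result 5.2. LTI memories are continuous, so Result 4.2 covers bounded $n$, and we assume that $n$ is large. Set

$$
\rho=\lceil(\log n)^{0.001}\rceil,\qquad M=8n\rho,\qquad m=2000 .
$$

Fix a nonzero real $\varphi\in C_c^\infty(0,1)$. We write $\hat g(\xi)=\int g(s)e^{-i\xi s}\,ds$.

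**Frequencies far from the spectrum.** List the eigenvalues $\lambda_l$ of $A$ with multiplicity, and put $z_l=i(\lambda_l-1)=\alpha_l-i\beta_l$. Stability gives $\beta_l\ge1$. Define

$$
\Theta(z)=\prod_{l=1}^n\frac{z-z_l}{z-\bar z_l},\qquad D(\omega)=\sum_{l=1}^n\frac{\beta_l}{|\omega-z_l|^2}.
$$

Call an integer $j\in(M,2M]$ *good* if $D(2\pi j)\le6n/M$ and $|2\pi j-\alpha_l|\ge2\rho$ for all $l$.

Comparing the sum with an integral gives $\sum_{j\in\mathbb Z}D(2\pi j)\le\sum_l(1/\beta_l+\frac12)\le3n/2$. So the first condition fails for at most $M/4$ integers. The second fails for at most $2n\rho=M/4$ integers. The set $G_0$ of good integers thus has at least $M/2$ elements.

Let $j$ be good, $\omega=2\pi j$ and $|z-\omega|\le\rho$. Then $|z-z_l|\ge|\omega-z_l|/2$, and

$$
|\Theta(z)|^{-2}=\prod_l\Big(1-\frac{4\beta_l\operatorname{Im}z}{|z-z_l|^2}\Big)\le e^{16\rho D(\omega)}\le e^{12}.
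$$

Let $U$ be the Taylor polynomial of $1/\Theta$ at $\omega$, of degree $m-1$. For real $\xi$ we have $|\Theta(\xi)|=1$, and

$$
|\Theta(\xi)U(\xi)-1|\le C\,(|\xi-\omega|/\rho)^m. \tag{9}
$$

For $|\xi-\omega|\le\rho/2$ this is Cauchy's bound on the Taylor remainder. For other $\xi$ it follows from Cauchy's bounds on the coefficients of $U$.

**Oscillations with zero state.** Define $g_j$ by $\hat g_j(\xi)=\Theta(\xi)U(\xi)\hat\varphi(\xi-\omega)$. The last two factors form the transform of a function in $C_c^\infty(0,1)$. Each factor of $\Theta$ is the transform of a unit mass at zero plus a decaying exponential on $s>0$. Hence $g_j$ is smooth, is supported in $(0,\infty)$, and decays exponentially with its derivatives.

Its transform vanishes at the points $z_l$ with their multiplicities. Since $e^{-iz_ls}=e^{(\lambda_l-1)s}$, the function $e^{-s}g_j$ integrates to zero against every entry of $e^{sA}$. Thus $\mathcal M(e^{-s}g_j)=0$. By Equation 9 and Plancherel's theorem, $e_j=g_j-\varphi e^{2\pi ijs}$ satisfies

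$$
\|e_j\|_2+M^{-1}\|e_j'\|_2\le C\rho^{-m}\le C(\log n)^{-2}. \tag{10}
$$

**A cube of good frequencies.** This step follows the idea of Siegel (2025). The mean of $|1+e^{2\pi is}|$ is $4/\pi$, and $\log_2(\pi^2/8)>0.302$. We can therefore fix a trigonometric polynomial $H(s)\ge|1+e^{2\pi is}|$, of absolute degree $Q\ge1$, whose mean $\mu$ satisfies $2/\mu^2\ge2^{0.302}$. Let $k$ be the largest integer with $2^k\le\frac16\log_2M$.

We choose integers $d_1,\dots,d_k\in[1,M)$ and sets $G_{i+1}=G_i\cap(G_i-d_{i+1})$ such that

$$
|G_i|\ge4M\,8^{-2^i}\ge\sqrt M\qquad(0\le i\le k),
$$

and such that there is no nontrivial integer relation $\sum_la_ld_l=0$ with all $|a_l|\le Q$. The size bound holds for $i=0$. At each step, the condition on relations excludes at most $(2Q+1)^k=(\log M)^{O(1)}$ values of $d$. Summing over the remaining values,

$$
\sum_d|G_i\cap(G_i-d)|\ge\binom{|G_i|}2-(2Q+1)^k|G_i|\ge\frac{|G_i|^2}4 .
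$$

Some choice therefore gives $|G_{i+1}|\ge|G_i|^2/(4M)$, as required.

Pick $j_0\in G_k$ and set

$$
W(s)=e^{2\pi ij_0s}\prod_{l=1}^k\big(1+e^{2\pi id_ls}\big).
$$

Its $2^k$ frequencies are distinct and good, so $\|W\|_2^2=2^k$ on $[0,1]$. The absence of relations gives $\|W\|_1\le\int_0^1\prod_lH(d_ls)\,ds=\mu^k$. Bernstein's inequality gives $\|W'\|_1\le4\pi M\mu^k$. By averaging over translations, we may translate $W$ so that $\|\varphi W\|_2^2\ge2^k\|\varphi\|_2^2$.

**Conclusion.** Write the translated polynomial as $\sum_jw_je^{2\pi ijs}$, with $2^k$ coefficients of modulus one, and put $f=e^{-s}\sum_jw_jg_j$. Then $\mathcal Mf=0$. Since $2^k\le C\log n$, Equation 10 shows that $e=\sum_jw_je_j$ has $\|e\|_2+M^{-1}\|e'\|_2\le C/\log n$. Applying Cauchy–Schwarz against $e^{-s}$ to the error terms, we obtain

$$
\|f\|_{L^2(0,1)}^2\ge c\,2^k,\qquad\|f'\|_1\le CM\mu^k .
$$

Since $2^k\ge c\log n$, Lemma D.1 with $I=(0,\infty)$ gives

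$$
\mathcal E\ge cS^2\frac{(2/\mu^2)^k}{M^2}\ge cS^2\frac{(\log n)^{0.302}}{n^2(\log n)^{0.002}}=cS^2\frac{(\log n)^{0.3}}{n^2}.\qquad∎
$$

## F A time-invariant memory with fast dynamics

We prove Result 5.3 by adapting the dyadic sampling of Siegel (2025) to a sliding window. We use the following theorem of Guédon et al. (2008), restated as Theorem 3 in Siegel (2025). For $k\ge3$, from any $D\ge4k$ orthonormal functions bounded by one on a probability space, one can delete at most $k$ so that the span of the rest satisfies

$$
\|h\|_2\le C\mu(\log\mu)^{5/2}\|h\|_1,\qquad\mu=\sqrt{D\log k/k}. \tag{11}
$$

We may assume $n\le R\le n^2$. Let $P=\lceil2\log n\rceil$, and let $J=2^I$ be the largest power of two with $1+4\pi J/P\le R$. Then $J\ge cRP$ and $I\le C\log n$. Put $k=\lfloor n/(8(I+1))\rfloor$.

For $0\le l\le I$, consider the integer frequencies $|j|<2^{l+1}$. If there are at most $4k$ of them, let $\Lambda_l$ contain them all. Otherwise, let $\Lambda_l$ be the set deleted in Equation 11. For each $j\in\bigcup_l\Lambda_l$, the memory keeps a complex state with

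$$
\dot c_j=-(1+2\pi ij/P)\,c_j+x .
$$

This system is stable, has real dimension at most $n$, and has spectral radius at most $R$. The decoder returns any signal in $\mathcal X(L,S)$ with the given state and current value.

Let $f$ be the difference of two such signals, as a function of the lag. It vanishes at zero and has variation at most $2V$ per unit interval, so $F=e^{-s}f$ has variation at most $CV$. The same holds on the circle for

$$
G(\theta)=\sum_{q\ge0}F\big(P(\theta+q)\big),\qquad0\le\theta<1 .
$$

Equality of the states says that the Fourier coefficients of $G$ vanish on every $\Lambda_l$.

Let $\mathcal V_l$ be the de la Vallée Poussin operator that preserves frequencies $|j|\le2^l$ and removes those with $|j|\ge2^{l+1}$. The standard estimates for functions of bounded variation give

$$
\|G-\mathcal V_lG\|_1\le CV2^{-l},\qquad\|G-\mathcal V_lG\|_2^2\le CV^22^{-l}.
$$

We have $\mathcal V_0G=0$. The piece $(\mathcal V_l-\mathcal V_{l-1})G$ vanishes if all frequencies of level $l$ were kept. Otherwise $2^l>k$, and Equation 11 bounds its $L^2$ norm by $CV(\log n)^3(k2^l)^{-1/2}$. Summing over $l$,

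$$
\|G\|_2\le CV\big((\log n)^3/k+J^{-1/2}\big).
$$

Finally, $|f(s)|\le2V(s+1)$ gives $\|f\|_{L^2(0,1)}\le C\big(\sqrt P\,\|G\|_2+VPe^{-P}\big)$. Squaring, and using $k\ge cn/\log n$ and $J\ge cRP$, proves the result. ∎
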